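# BLACK-BOX IMPORTANCE SAMPLING FOR VaR AND CVaR WITH BOUNDED AND MINIMAX-OPTIMAL SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many evaluations of a black-box loss are needed to estimate its Value at Risk (VaR) and Conditional Value at Risk (CVaR) at a small tail level $\beta$. Deo and Murthy gave an importance sampling (IS) scheme whose limiting variances indicate a cost of $\beta^{-o(1)}$. In their model, we show that any fixed relative error is attainable at a cost that stays bounded as $\beta\to0$. The same estimator achieves their variance reduction at every finite sample size. For Lipschitz models, including piecewise affine and piecewise quadratic losses of exponential or Gaussian inputs, we determine the minimax cost up to constant factors, jointly in the accuracy and the tail level. A two-stage IS algorithm attains this cost, and the lower bound applies to all adaptive randomized procedures.

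## 1 INTRODUCTION

VaR and CVaR are the standard summaries of the upper tail of a loss distribution. At level $\beta$, VaR is the threshold exceeded with probability $\beta$, and CVaR is the mean loss beyond it (Rockafellar and Uryasev 2000). Plain Monte Carlo sees an exceedance about once in $1/\beta$ draws, so small levels call for variance reduction. Glynn (1996) and Sun and Hong (2010) supply the limit theory for IS estimators of these quantities, and He et al. (2021) tune a parametric change of measure adaptively.

A tailored change of measure is out of reach when the loss is the output of a solver or a neural network. For such losses, Deo and Murthy (2021a) use the self-structuring transformation of Deo and Murthy (2021b). Their main theorem states that the resulting estimators are asymptotically normal, with variances $o(\beta^{1-\varepsilon})$ times those of plain Monte Carlo for every $\varepsilon>0$. Deo, Murthy, and Sarker (2022) obtain the same ratio for CVaR minimization. These results let the sample size tend to infinity first, and the factor $\beta^{-o(1)}$ they leave open can be large. With $t=\log(1/\beta)$, the sampler of Deo and Murthy (2021a) needs $\exp(t^{1-o(1)})$ samples merely to find VaR within a factor of two (Example 2).

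We strengthen their theorem in two steps.

- **Bounded cost (Theorem 1).** In their model, a simple sampler reaches any fixed relative error with $O(1)$ evaluations as $\beta\to0$. Its CVaR estimate attains the ratio $o(\beta^{1-\varepsilon})$ in mean squared error at every sample size.
- **Optimal cost (Theorem 2).** Under Lipschitz conditions in dimension $d\ge2$, the minimax number of evaluations for relative error $\varepsilon$ has exact order
$$\Big(\varepsilon+\frac{\log(2+\varepsilon^2t^{d+1})}{t}\Big)^{-(d-1)}+(\varepsilon^dt)^{-2/(d+2)}.$$

The closest work on evaluation counts is the following. Bernard et al. (2022) bracket a failure probability of a Lipschitz function by dyadic refinement and prove optimality among deterministic methods. Gu and Rey (2024) treat quantiles deterministically. Kohler et al. (2018) obtain fast rates at a fixed level by sampling near the level set of a surrogate, and Kohler and Krzyżak (2016) let the level become extreme. Nakayama and Tuffin (2024) show by examples that the relative error of quantile estimators may vanish, stay bounded or diverge. Holzmüller and Bach (2025) identify an optimization regime and a quadrature regime for log-partition functions, which correspond to the two ends of our formula. We know of no earlier matching bounds in both $\varepsilon$ and $\beta$ for the problem considered here.

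Besides dyadic refinement and sampling near a level set, we borrow hazard rate twisting (Juneja and Shahabuddin 2002), stratified quadrature (Haber 1966), and Bakhvalov's method of hiding bumps in an integrand (see Novak 1988).

**Notation:** Throughout, $t=\log(1/\beta)$ and $|x|=\|x\|_\infty$. Products, powers and logarithms of vectors are componentwise. $\mathrm{RV}(\alpha)$ is the class of regularly varying functions of index $\alpha$. The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 2 PROBLEM DESCRIPTION

Let $X$ be a random vector in $\mathbb R^d$ and let $L(X)$ be the loss. Put $G(u)=P(L(X)>u)$ and $H(u)=E(L(X)-u)^+$. The targets are
$$v_\beta=\inf\{u:G(u)\le\beta\},\qquad C_\beta=v_\beta+H(v_\beta)/\beta=\min_u\{u+H(u)/\beta\}.\tag{1}$$
The first assumption is that of Deo and Murthy (2021a).

**Assumption 1.** (i) For large $u$, the set $\{x\in\operatorname{supp}(X):L(x)>u\}$ lies in $\mathbb R^d_+$. (ii) There are $\rho>0$ and a function $L^*$, positive somewhere, such that $n^{-\rho}L(nx_n)\to L^*(x)$ whenever $x_n\to x$ in $\mathbb R^d_+$.

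**Estimation from a weighted sample.** Given losses $l_i$, weights $w_i\ge0$ and a floor $u_*$, set $\hat G(u)=\sum_iw_i\mathbf 1\{l_i>u\}$, $\hat H(u)=\sum_iw_i(l_i-u)^+$, and
$$\hat v=\inf\{u\ge u_*:\hat G(u)\le\beta\},\qquad \hat C=\hat v+\hat H(\hat v)/\beta.\tag{2}$$
The function $u+\hat H(u)/\beta$ is convex with right derivative $1-\hat G(u)/\beta$, so $\hat C$ is its minimum over $u\ge u_*$. If $v_\beta\ge u_*$, the subgradient inequality at $v_\beta$ gives
$$\Big|\hat C-C_\beta-\frac{\hat H(v_\beta)-H(v_\beta)}{\beta}\Big|\le|\hat v-v_\beta|\,\Big|\frac{\hat G(v_\beta)}{\beta}-1\Big|.\tag{3}$$
When $L(X)$ has density $f_L$, the limiting variances of plain Monte Carlo are
$$\sigma_v^2=\beta(1-\beta)/f_L(v_\beta)^2,\qquad \sigma_c^2=\beta^{-2}\operatorname{Var}[(L(X)-v_\beta)^+].\tag{4}$$

**Cost.** We write $X=\Phi(Y)$ for a known standardizing map $\Phi$. The density of $Y$ is $e^{-\psi}$, and $\ell=L\circ\Phi$. One *call* at a point $y$ returns $\ell(y)$ and $\psi(y)$. Thus density evaluations are counted along with loss evaluations.

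## 3 THE PROPOSED IS ALGORITHMS

Let $\Lambda_i(x)=-\log P(X_i\ge x)$, and let $q_i$ be its left inverse. The first algorithm uses $Y=\Lambda(X)$, which has standard exponential marginals, and $\Phi=q$. It samples independent exponential coordinates of mean $t$, whatever the dependence in $X$.

> **Algorithm 1.** *Input:* $\beta$, an integer $k\ge1$, and a multiple $n$ of $k^d$.
>
> **1. Sample.** Split $[0,1]^d$ into $k^d$ equal cubes and draw $n/k^d$ independent uniform points in each. Call them $U_1,\dots,U_n$, and put $Z_i=-t\log U_i$.
>
> **2. Weight.** Compute $\ell(Z_i)$ and the likelihood ratios $w(Z_i)$, where
> $$w(y)=t^d\exp\big(\|y\|_1/t-\psi(y)\big).\tag{5}$$
>
> **3. Estimate.** Return (2) with losses $\ell(Z_i)$, weights $w(Z_i)/n$ and floor $0$.

Algorithm 1 evaluates the marginal quantile functions and densities, which the sampler of Deo and Murthy does not. It needs neither $\rho$ nor samples of $X$.

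The second algorithm first locates the surface $\{\ell=v_\beta\}$ and then samples beyond it. Here $d\ge2$, $Y$ takes values in $\Omega=\mathbb R^d_+$ or $\Omega=\mathbb R^d$, and $\ell$ grows like $|y|^\gamma$. The constants $a,b,A,C_3$ and the interval $J_{2t}$ below are specified in Section 7 from the parameters of Assumption 3.

The sphere $\{y\in\Omega:|y|=t\}$ consists of at most $d2^d$ cubes of dimension $d-1$ and side $t$, which we call faces. For $z$ in a face and $at\le r\le bt$, set
$$\lambda(z,r)=t^{1-\gamma}\ell(rz/t),\qquad p(z,r)=(r/t)^{d-1}e^{-\psi(rz/t)}.\tag{6}$$
Then $p$ is the density of $Y$ in the coordinates $(z,r)$. For $r>bt$, extend these functions by $\lambda(z,r)=\lambda(z,bt)+r-bt$ and $p(z,r)=p(z,bt)e^{-(r-bt)}$. Each evaluation of $(\lambda,p)$ costs one call.

> **Algorithm 2.** *Input:* $\beta$, a mesh $h=2^{-j}t\ge1$, and an integer $k\ge1$.
>
> **1. Pilot.** For $s=t,t/2,\dots,h$, split the faces into $N_s$ cubes $Q$ of side $s$, with centres $z_Q$. For $u\in J_{2s}$, find the first point $R^s_u(Q)$ of the grid $at+s\mathbb N$ at which $\lambda(z_Q,\cdot)>u$. Put
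> $$G_s(u)=s^{d-1}\sum_Qp(z_Q,R^s_u(Q)).$$
> Let $J_s$ be the smallest closed interval containing $\{u\in J_{2s}:|\log(G_s(u)/\beta)|\le3A^3s\}$.
>
> **2. Allocate.** Put $u_*=\min J_h-1$. For each cube $Q$ of side $h$, put
> $$r_Q=\max\{at,\,R^h_{\min J_h}(Q)-3A^2h\},\qquad m_Q=h^{d-1}p(z_Q,r_Q).$$
> Let $m=\sum_Qm_Q$ and $k_Q=k\lceil(N_hm_Q/m)^{1/d}\rceil$. Parametrize the column $Q\times[r_Q,\infty)$ by $\xi\in(0,1]^d$, with $z$ affine in $(\xi_1,\dots,\xi_{d-1})$ and $r=r_Q-3A\log\xi_d$. The density in $\xi$ is $P_Q(\xi)=3Ah^{d-1}p(z,r)/\xi_d$. Split the $\xi$-cube into $k_Q^d$ equal cells.
>
> **3. Mark (only if $k>1$).** Give each cell centre its loss $\lambda$ and the weight $k_Q^{-d}P_Q$. Let $\check\nu$ be the resulting quantile in (2). Mark the cells whose centres satisfy $|\lambda-\check\nu|\le C_3/k$.
>
> **4. Estimate.** Independently draw $k$ uniform points in each marked cell and one in every other cell. Give each point its loss $\lambda$ and the weight $k_Q^{-d}P_Q$, divided by the number of points in its cell. Return $t^{\gamma-1}$ times the estimates (2).

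## 4 VARIANCE REDUCTION AND SAMPLE COMPLEXITY GUARANTEES

**Assumption 2.** $X$ and $L(X)$ have densities. Each $\Lambda_i$ is eventually strictly increasing and belongs to $\mathrm{RV}(\alpha_i)$ for some $\alpha_i>0$. The density $e^{-\psi}$ of $Y=\Lambda(X)$ satisfies $n^{-1}\psi(ny_n)\to I(y)<\infty$ whenever $y_n\to y\ne0$ in $\mathbb R^d_+$. Writing $q(s)=(q_1(s),\dots,q_d(s))$,
$$q^*=\lim_{s\to\infty}q(s)/|q(s)|\ \text{ exists, and }\ L^*(q^*x)>0\text{ for some }x\in\mathbb R^d_+.\tag{7}$$

Apart from (7), this follows from the hypotheses of Deo and Murthy (2021a). Condition (7) is automatic for identical marginals, the case for which they write out their proof. For unequal marginals, it makes explicit the nondegeneracy behind the finite decay rate $I^*$ that they use.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ there are $c,\beta_0>0$ such that Algorithm 1 has the following properties for all $\beta\le\beta_0$.*

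*(a) For all inputs $n,k$,*
$$P\big(|\hat v-v_\beta|>\varepsilon v_\beta\ \text{ or }\ |\hat C-C_\beta|>\varepsilon C_\beta\big)\le e^{-cn}.$$

*(b) For all inputs $n,k$ and all $x\in(0,1)$,*
$$nE(\hat C-C_\beta)^2\le\beta^{1-\varepsilon}\sigma_c^2,\qquad P\big(|G(\hat v)-\beta|>x\beta\big)\le2\exp(-nx^2\beta^\varepsilon).$$

*(c) Fix $\beta$, suppose $G'(v_\beta)=-f_L(v_\beta)<0$, and let $n\to\infty$. If $k=1$, then $\sqrt n(\hat v-v_\beta)$ and $\sqrt n(\hat C-C_\beta)$ have centred normal limits with variances at most $\beta^{1-\varepsilon}\sigma_v^2$ and $\beta^{1-\varepsilon}\sigma_c^2$. If $k\to\infty$, both tend to zero in probability.*

The case $k=1$ of (c) is the conclusion of the earlier theorem. Part (b) is a finite-sample form of it, and part (a) lowers the cost of a fixed relative error from $\beta^{-o(1)}$ to $O(1)$.

Since $C_\beta/v_\beta\to1$, it is also important to let the relative error shrink with $\beta$. For this we use a quantitative counterpart of Assumptions 1 and 2. Write $y=r\theta$ with $|\theta|=1$.

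**Assumption 3.** There are $\gamma>0$, $K\ge1$ and $r_0\ge2$ such that $\ell\le Kr_0^\gamma$ on $\{y\in\Omega:|y|\le r_0\}$. For $r\ge r_0$, the functions $\psi$ and $\ell$ are locally Lipschitz and satisfy:

(i) $r/K\le\psi\le Kr$, $\ \|\nabla\psi\|_1\le K$, and $\partial_r\psi\ge1/K$;

(ii) $r^\gamma/K\le\max_\theta\ell(r\theta)\le Kr^\gamma$, $\ \|\nabla\ell\|_1\le Kr^{\gamma-1}$, and $r\partial_r\ell\ge\ell/K$ wherever $\ell\ge r^\gamma/\log r$.

The gradient bounds hold almost everywhere, and the radial bounds hold almost everywhere on each ray. No convexity is assumed.

Fix $d\ge2$, $\gamma$, $K$ and $r_0$. Let $n^*(\varepsilon,\beta)$ be the least $n$ for which some adaptive randomized procedure, using at most $n$ calls, estimates both $v_\beta$ and $C_\beta$ to relative error $\varepsilon$ with probability at least $2/3$ in every model satisfying Assumption 3. The procedure may know $\Omega$ and these four parameters.

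**Theorem 2.** *Let $K$ be at least a constant $K_0(d,\gamma)$. There are $\varepsilon_0,\beta_0>0$ such that, for $\beta\le\beta_0$ and $\beta\le\varepsilon\le\varepsilon_0$,*
$$n^*(\varepsilon,\beta)\asymp\Big(\varepsilon+\frac{\log(2+\varepsilon^2t^{d+1})}{t}\Big)^{-(d-1)}+(\varepsilon^dt)^{-2/(d+2)}.\tag{8}$$
*All constants depend only on $d,\gamma,K,r_0$. Algorithm 2, stopped after its pilot when $\varepsilon t\ge\log t$, attains the upper bound. The lower bound holds for CVaR alone, even if $X$ is known to have independent exponential coordinates and Assumptions 1 and 2 also hold.*

Formula (8) has three regimes.

| Relative error | Order of $n^*(\varepsilon,\beta)$ |
|---|---|
| $\varepsilon\ge(\log t)/t$ | $\varepsilon^{-(d-1)}$ |
| $t^{-(d+1)/2}\le\varepsilon\le(\log t)/t$ | $\big(t/\log(2+\varepsilon^2t^{d+1})\big)^{d-1}$ |
| $\varepsilon\le t^{-(d+1)/2}$ | $\varepsilon^{-2d/(d+2)}\,t^{-2/(d+2)}$ |

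In particular, $n^*\le C\varepsilon^{-(d-1)}$ throughout, and in the last regime the cost decreases as the event becomes rarer. Taking medians of $O(\log(1/\eta))$ runs raises the confidence to $1-\eta$.

The proof also gives a direct comparison with the ratio $o(\beta^{1-\varepsilon})$. With a budget of $n$ calls, where $Ct^{d-1}\le n\le1/\beta$, Algorithm 2 satisfies, with probability at least $3/4$,
$$\frac{n(\hat C-C_\beta)^2}{\sigma_c^2}\le C\beta\Big(\frac{t^{d-1}}{n}\Big)^{2/d}.\tag{9}$$

## 5 EXAMPLES

The examples are analytic; we report no simulations.

**Example 1 (models satisfying Assumption 3).** Let $L$ be continuous and piecewise affine ($\rho=1$) or piecewise quadratic ($\rho=2$), with finitely many pieces and $L^*$ positive somewhere. This covers ReLU networks and PERT completion times. For large $x$,
$$\|\nabla L\|_1=O(|x|^{\rho-1}),\qquad x\cdot\nabla L=\rho L+O(|x|^{\rho-1}).$$
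If $X$ has density proportional to $e^{-\|x\|}$ on $\Omega$ for some norm, Assumption 3 holds with $\Phi$ the identity and $\gamma=\rho$. If $X\sim N(\mu,\Sigma)$ is nondegenerate, it holds with $\Phi(y)=y/\|y\|_2^{1/2}$ and $\gamma=\rho/2$, because
$$\psi(y)=\tfrac12(\Phi(y)-\mu)^\top\Sigma^{-1}(\Phi(y)-\mu)+\tfrac d2\log\|y\|_2+\text{const}.$$

**Example 2 (cost of the earlier sampler).** The transformation of Deo and Murthy (2021a) stretches each coordinate by at most $r_\beta^{1/\rho}$, where $r_\beta$ is proportional to $\log t$. Suppose $n\le\exp(t^\eta)$ with $0<\eta<1$. By a union bound, with probability tending to one all $n$ original samples have $|Y|\le2t^\eta$. Every transformed sample of positive weight then has loss at most $Cr_\beta|q(2t^\eta)|^\rho$. This is $o(v_\beta)$ by Lemma 1 below, and it bounds the VaR estimate. Hence Theorem 1(a) requires a different sampler.

**Example 3 (irregular marginal densities).** Let $d=1$, $L(x)=x$, and $f_X(x)\propto e^{-x}\sin^2(\pi x)$ for $x>0$. Assumptions 1 and 2 hold, so Theorem 1 applies. The earlier transformation is $x\mapsto r_\beta x$. Its tail estimator has second moment $\int_{v_\beta}^\infty r_\beta f_X(x)^2/f_X(x/r_\beta)\,dx$, which is infinite when $r_\beta$ is not an integer. That sampler therefore needs some additional regularity of the marginal densities, which sampling in the variable $Y$ avoids.

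## 6 PROOF OF THEOREM 1

Write $v=v_\beta$, $\alpha=\min_i\alpha_i$, $\gamma=\rho/\alpha$ and $g(s)=|q(s)|^\rho$. Since $q_i\in\mathrm{RV}(1/\alpha_i)$, we have $g\in\mathrm{RV}(\gamma)$. Samples outside the support of $X$ almost surely have weight zero. By Assumption 1(i), we may therefore take $L$ to be bounded above outside $\mathbb R^d_+$.

**Lemma 1.** *As $\beta\to0$, $v/g(t)$ has a positive finite limit, and for every $z>0$:*

*(i) $G(zv)=\beta^{z^{1/\gamma}+o(1)}$;*

*(ii) $\sup\{w(y)\ell(y)^2:\ell(y)>zv\}\le\beta^{z^{1/\gamma}-o(1)}$;*

*(iii) if $z<1$, there is a fixed ball $B\subset(0,\infty)^d$ such that $\ell>zv$ on $tB$ for small $\beta$, and $\inf_{tB}w/\beta\to\infty$.*

*Proof.* Convergence along all convergent sequences implies locally uniform convergence to a continuous limit. It also lets us replace integer scales by real ones. Thus $L^*$ and $I$ are continuous and homogeneous of degrees $\rho$ and $1$, and $\psi(y)=I(y)+o(|y|)$ as $|y|\to\infty$. Integrate $e^{-\psi}$ over large dilates of a small ball around $y$, and compare with $P(Y_i>x)=e^{-x}$. This gives $I(y)\ge|y|$.

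Let $s\to\infty$ and $y_s\to y\in\mathbb R^d_+$. Monotonicity and regular variation give $q_i(sy_{s,i})^+/|q(s)|\to q_i^*y_i^{1/\alpha}$, since $q_i^*=0$ unless $\alpha_i=\alpha$. With $\ell^*(y)=L^*(q^*y^{1/\alpha})$, it follows that
$$\limsup\frac{\ell(sy_s)}{g(s)}\le\ell^*(y)^+,\qquad\text{and}\qquad\frac{\ell(sy_s)}{g(s)}\to\ell^*(y)\ \text{ if }y\in(0,\infty)^d.\tag{10}$$
The function $\ell^*$ is continuous and homogeneous of degree $\gamma$. By (7), $\vartheta=\max\{\ell^*(y):I(y)=1\}$ lies in $(0,\infty)$.

Taking $y_s\to0$ in (10) shows that $\ell$ is bounded above on bounded sets. Taking $s=I(y)$ and using compactness shows that $\ell(y)\le(\vartheta+o(1))g(I(y))$ as $|y|\to\infty$. Hence $\ell(y)>z\vartheta g(t)$ forces $I(y)\ge(z^{1/\gamma}-o(1))t$. Uniformly on this set, $\log t$, $\|y\|_1/t$ and $\log\ell(y)$ are $o(I(y))$. By (5),
$$w(y)\ell(y)^2\le e^{-(1-o(1))I(y)}\le\beta^{z^{1/\gamma}-o(1)}.$$
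As $w$ is a likelihood ratio, the same bound holds for $G(z\vartheta g(t))$.

Conversely, for $z'>z$ choose a closed ball $B\subset(0,\infty)^d$ on which $\ell^*>z\vartheta$ and $I<(z')^{1/\gamma}$. For large $t$, we have on $tB$
$$\ell>z\vartheta g(t),\qquad w\ge e^{-\psi}\ge\beta^{(z')^{1/\gamma}}.$$
Thus $G(z\vartheta g(t))=\beta^{z^{1/\gamma}+o(1)}$ for all $z>0$. This implies $v\sim\vartheta g(t)$, and (i)–(iii) follow. ∎

**Part (a).** Fix $\eta\in(0,\varepsilon/3]$ and put $u_1=(1-\eta)v$. By Lemma 1(ii), we can choose $\eta$ so small that, for small $\beta$,
$$W:=\sup\{w\ell^2:\ell>u_1\}\le\beta^{1-\varepsilon/4}.$$
The same lemma with $z=1+\eta$ shows that $\hat H((1+\eta)v)\le\beta$ for every sample, and that $H((1+\eta)v)\le\beta$. Therefore
$$0\le\hat v\le\hat C\le(1+\eta)v+1,\qquad v\le C_\beta\le(1+\eta)v+1.$$

Take $B$ from Lemma 1(iii) with $z=1-\eta$. Let $\pi>0$ be its probability under independent standard exponentials. It does not depend on $\beta$. The number of $Z_i$ in $tB$ is a sum of independent indicators with mean $n\pi$. By Chernoff's bound, the event $\mathcal E$ that this number is at least $n\pi/2$ has probability at least $1-e^{-n\pi/8}$.

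On $\mathcal E$ we have $\hat G(u_1)\ge(\pi/2)\inf_{tB}w>\beta$, so $\hat v\ge u_1$. Both errors are then at most $2\eta v+1\le\varepsilon v$.

**Part (b).** On $\mathcal E$, the minima defining $\hat C$ and $C_\beta$ are attained in $[u_1,\infty)$. Hence
$$|\hat C-C_\beta|\le\beta^{-1}\sup_{u\ge u_1}|\hat H(u)-H(u)|\le\beta^{-1}\int_{u_1}^\infty|\hat G(u)-G(u)|\,du.$$
For $u\ge u_1\ge1$, the unbiased estimate $\hat G(u)$ averages $n$ independent terms in $[0,W/u^2]$. By Minkowski's inequality, the right side has $L^2$ norm at most $W/(\beta\sqrt n)$. Off $\mathcal E$, the error is at most $3v$. Since $v=\beta^{-o(1)}$, uniformly in $n$ we obtain
$$nE(\hat C-C_\beta)^2\le W^2/\beta^2+9v^2ne^{-n\pi/8}\le2\beta^{-\varepsilon/2}.$$
On the other hand, Cauchy–Schwarz gives, for every $\zeta>0$,
$$\beta^2\sigma_c^2\ge(1-\beta)E[((L(X)-v)^+)^2]\ge(1-\beta)\zeta^2v^2G((1+\zeta)v).$$
So $\sigma_c^2\ge\beta^{-1+o(1)}$ by Lemma 1(i), which proves the CVaR bound.

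For VaR, choose $u_\pm$ with $G(u_\pm)=(1\mp x)\beta$. Both exceed $u_1$, because $G(u_1)>2\beta$. The event $|G(\hat v)-\beta|>x\beta$ implies $\hat G(u_-)\le\beta$ or $\hat G(u_+)>\beta$. By Hoeffding's inequality, each has probability at most $\exp(-2nx^2\beta^2/W^2)\le\exp(-nx^2\beta^\varepsilon)$.

**Part (c).** We use the standard inversion argument for quantiles. Fix $z\in\mathbb R$ and put $u_n=v+z/\sqrt n$. The variance of $\sqrt n(\hat G(u_n)-\hat G(v))$ is at most $W|G(u_n)-G(v)|\to0$. Thus
$$\sqrt n(\hat G(u_n)-\beta)=\sqrt n(\hat G(v)-\beta)-zf_L(v)+o_P(1).$$
Since $\{\hat v\le u_n\}=\{\hat G(u_n)\le\beta\}$, the variable $\sqrt n(\hat v-v)$ has the same limit law as $\sqrt n(\hat G(v)-\beta)/f_L(v)$. By (3), $\sqrt n(\hat C-C_\beta)$ has the same limit law as $\sqrt n(\hat H(v)-H(v))/\beta$.

For $k=1$, the central limit theorem gives variances at most $W^2/f_L(v)^2$ and $W^2/\beta^2$. These satisfy the claim by (4) and the lower bound on $\sigma_c^2$. For general $k$, each of $n\operatorname{Var}\hat G(v)$ and $n\operatorname{Var}\hat H(v)$ is the squared $L^2$ distance between a fixed bounded function on $[0,1]^d$ and its cell averages. This distance tends to zero as $k\to\infty$. ∎

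## 7 PROOF OF THEOREM 2

Constants now depend only on $d,\gamma,K,r_0$, and $t$ is large. Put $D=t^{d-1}$ and $S=\varepsilon^2t^{d+1}=(\varepsilon t)^2D$. The right side of (8) equals
$$D\big(\varepsilon t+\log(2+S)\big)^{-(d-1)}+DS^{-d/(d+2)}.\tag{11}$$

### 7.1 Reduction to the Coordinates (6)

Set $c_0=(2K)^{-\gamma-1}/4$, $u_0=c_0t$, $b=5K$ and $J_{2t}=[3u_0,Kb^\gamma t]$. Choose $a\in(0,1)$ with $Ka^\gamma<c_0$. Assumption 3 gives three facts.

- On $\{|y|\le at\}$, we have $t^{1-\gamma}\ell<u_0$.
- Within distance one of a maximizer of $\ell$ on $\{|y|=t/(2K)\}$, we have $t^{1-\gamma}\ell\ge4u_0$ and $\psi\le t/2+K$. Hence $P(t^{1-\gamma}\ell(Y)>3u_0)>2\beta$.
- The region $r>bt$ has mass at most $\beta^4$, also after weighting by the positive part of the normalized loss. This holds both for the original model and for the extension of (6).

On each face, $\lambda$ and $\log p$ are $A$-Lipschitz in $(z,r)$ for a constant $A\ge1$. For $r\le bt$, we have $\partial_r\log p\le(d-1)/r-1/K$. In the same range, $\lambda\ge u_0/2$ implies $\ell\ge r^\gamma/\log r$, and hence $\partial_r\lambda\ge c_0/(2Kb)$. After enlarging $A$, for all $r\ge at$,
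$$\partial_r\log p\le-1/A,\qquad\partial_r\lambda\ge1/A\ \text{ where }\lambda\ge u_0/2.\tag{12}$$
For $u\ge u_0$, the set $\{r:\lambda(z,r)>u\}$ is therefore a half-line $(R_u(z),\infty)$. For $s\ge0$ and $z,z'$ in one face,
$$s/A\le R_{u+s}(z)-R_u(z)\le As,\qquad|R_u(z)-R_u(z')|\le A^2|z-z'|.\tag{13}$$

For the upper bound, redefine $G(u)=\iint p\,\mathbf 1\{\lambda>u\}$ and $H(u)=\iint p\,(\lambda-u)^+$ for $u\ge u_0$. Shifting the radial integral by $s/A$ and by $As$ gives
$$e^{-A^2s}\le G(u+s)/G(u)\le e^{-s/A^2}.\tag{14}$$
By the three facts, $G$ and $H$ differ by at most $\beta^3$ from the corresponding functions of $t^{1-\gamma}\ell(Y)$. Also, the solution $\nu$ of $G(\nu)=\beta$ lies in $J_{2t}$. Put $\chi=\nu+H(\nu)/\beta$. From (1) and (14),
$$0\le\chi-\nu\le A^2,\qquad|t^{1-\gamma}v_\beta-\nu|+|t^{1-\gamma}C_\beta-\chi|\le C\beta^2.\tag{15}$$
As $\varepsilon\ge\beta$, it suffices to estimate $\nu$ and $\chi$ to additive error $\delta=c_0\varepsilon t$.

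### 7.2 The Upper Bound

**Lemma 2.** *The pilot uses at most $C(t/h)^{d-1}$ calls. It returns an interval $J_h$ that contains $\nu$ and has length at most $Ch$.*

*Proof.* By (12) and the Lipschitz bound, $\int_r^\infty p(z,r')\,dr'$ is within a factor $A$ of $p(z,r)$. For $z\in Q$, (13) gives $|R_u(z)-R^s_u(Q)|\le(1+A^2/2)s$. Since $s\ge1$,
$$|\log(G_s(u)/G(u))|\le3A^3s.\tag{16}$$
Thus $\nu$ survives every step. Every surviving $u$ has $|\log(G(u)/\beta)|\le6A^3s$, so $|u-\nu|\le6A^5s$ by (14).

At the first level all relevant roots are at most $Ct$. Indeed, $|\lambda(z,bt)|\le Ct$ by Assumption 3(ii), because the sphere is connected. At a later level, let $Q'$ be the parent of $Q$. By (13) and the bound on the length of $J_{2s}$, every $R^s_u(Q)$ with $u\in J_{2s}$ is within $Cs$ of the known value $R^{2s}_{\min J_{2s}}(Q')$. A bounded number of grid evaluations per cube therefore determines all of them. Finally, $N_s\asymp(t/s)^{d-1}$, and the costs form a geometric sum since $d\ge2$. ∎

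**Lemma 3.** *There are constants $C_4,k_0$ with the following property. Suppose that either $k=1$, or $h<2$ and $k\ge k_0$. Suppose also that*
$$x:=e^{C_4h}D^{-1/2}k^{-1-d/2}\le1/k.$$
*Then Algorithm 2 uses at most $C(t/h)^{d-1}k^d$ calls. With probability at least $3/4$, its estimates of $\nu$ and $\chi$ are both within $x$.*

*Proof.* By (13) and Lemma 2, for $z\in Q$,
$$r_Q\le R_{u_*}(z)\le R_{\nu+1}(z)\le r_Q+Ch.\tag{17}$$
The columns thus cover $\{\lambda>u_*\}$, so $\hat G(u)$ and $\hat H(u)$ are unbiased for $u\ge u_*$. Note that $u_*\le\nu-1$. By (16) and (17), $m\le e^{Ch}\beta$.

From (12) and (17), for $u\ge u_*$,
$$P_Q(\xi)\le3Ae^{Ah}m_Q\xi_d^2,\qquad(\lambda-u)^+\le3A^2\log(1/\xi_d).$$
The $\xi$-gradients of $\log P_Q$ and $\lambda$ are at most $Ch/\xi_d$. Consequently $P_Q$ and $P_Q(\lambda-u)^+$ have supremum and Lipschitz constant at most $e^{Ch}m_Q$. The allocation satisfies $k_Q\ge k$ and
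$$\sum_Qk_Q^d\le2^{d+1}N_hk^d,\qquad\sum_Qm_Q^2k_Q^{-d}\le\frac{m^2}{N_hk^d}.\tag{18}$$

We claim that, for $|u-\nu|\le1/k$,
$$\operatorname{Var}\hat G(u),\ \operatorname{Var}\hat H(u)\le\frac{e^{Ch}\beta^2}{N_hk^{d+2}}.\tag{19}$$
For $k=1$, both (19) and the cost bound follow from the supremum bounds and (18).

Now let $h<2$ and $k\ge k_0$. Say that $u$ *cuts* a cell if the cell meets both $\{\lambda\le u\}$ and $\{\lambda>u\}$. By (17), points with $\lambda\le\nu+1$ have $\xi_d\ge c$. If $k_0$ is large, $\lambda$ therefore oscillates by at most $C_1/k$ on any cell containing such a point.

Let $|u-\nu|\le1/2$ and $s\le1/2$. By (13) and $|d\xi_d/dr|\le1/(3A)$, the set $\{|\lambda-u|\le s\}$ has $\xi$-volume at most $s$ in each column. So $u$ cuts at most a fraction $C_1/k$ of the cells in each column. Using the Lipschitz bound on uncut cells and the supremum bound on cut cells, the weighted tail function of Step 3 is within $C\beta/k$ of $G(u)$. By (14), $|\check\nu-\nu|\le C_2/k$.

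Take $C_3=C_1+C_2+1$. Every cell cut by some $u$ with $|u-\nu|\le1/k$ is then marked. All marked cells lie in $\{|\lambda-\nu|\le2C_3/k\}$, so they form at most a fraction $2C_3/k$ of each column. The cost bound follows from (18).

An uncut cell contributes at most $Cm_Q^2k_Q^{-2d}k^{-2}$ to $\operatorname{Var}\hat G(u)$. A cut cell receives $k$ points and contributes at most $Cm_Q^2k_Q^{-2d}k^{-1}$. Since the cut cells form a fraction at most $C_1/k$, the total is at most $Ck^{-2}\sum_Qm_Q^2k_Q^{-d}$. For $\hat H(u)$, the bound for uncut cells applies to every cell. With (18), this proves (19).

Choose $C_4$ so that the standard deviations in (19) are at most $\beta x/(8A^2)$. By Chebyshev's inequality, with probability at least $3/4$ each of
$$\hat G(\nu-x),\quad\hat G(\nu),\quad\hat G(\nu+x),\quad\hat H(\nu)$$
differs from its mean by less than $\beta x/(2A^2)$. By (14), $|G(\nu\pm x)-\beta|\ge\beta x/(2A^2)$. Hence $\hat G(\nu-x)>\beta>\hat G(\nu+x)$, and the quantile error is at most $x$. By (3), the error for $\chi$ is at most $(1+x)x/(2A^2)\le x$. ∎

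We now choose $h$ and $k$. Recall that $\delta=c_0\sqrt{S/D}$, and let $S_0$ be a large constant.

*Case $\varepsilon t\ge\log t$.* Run only the pilot, with $h$ of the order of a small multiple of $\delta$. Use any point of $J_h$ to estimate both $\nu$ and $\chi$. By Lemma 2 and (15), the error is at most $\delta$. The cost is $C\varepsilon^{-(d-1)}$. This has the order of the first term of (11), since $\log(2+S)\le C\log t$.

*Case $\varepsilon t<\log t$ and $S\ge S_0$.* Take $k=1$ and the largest allowed $h$ with $e^{C_4h}\le S^{1/4}$. Then $x\le S^{1/4}D^{-1/2}\le\min\{\delta,1\}$, and the cost is $CD(\log S)^{-(d-1)}$. Here $\varepsilon t\le\log S$: this is clear if $\varepsilon t\le1$, and otherwise $S\ge t$. So the cost again has the order of the first term of (11).

*Case $S<S_0$.* Take $h\in[1,2)$ and $k=\lceil CS^{-1/(d+2)}\rceil$ with $C$ large. Then $k\ge k_0$ and $x\le\min\{\delta,1/k\}$. The cost is $CDS^{-d/(d+2)}$.

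This proves the upper bound. For (9), take $h<2$ and $k\asymp(n/D)^{1/d}$, so that $x^2\asymp n^{-1}(D/n)^{2/d}$. The error in (15) is negligible for $n\le1/\beta$. By (14), an excess of order $t^{\gamma-1}$ over $v_\beta$ has probability at least $c\beta$, so $\sigma_c^2\ge ct^{2\gamma-2}/\beta$. Now (9) follows from Lemma 3.

### 7.3 The Lower Bound

Let $X=Y$ have independent standard exponential coordinates, and put $\lambda_0(y)=t^{1-\gamma}\|y\|_1^\gamma$. Let $\tau$ be the upper $\beta$-quantile of the gamma variable $\|Y\|_1$. Then $\tau\sim t$ and $e^{-\tau}\asymp\beta/D$. The VaR of $\lambda_0(Y)$ is $\nu_0=t^{1-\gamma}\tau^\gamma$, and its CVaR $\chi_0$ is at most $\nu_0+C$ by (15).

Consider $M$ bumps $b_j(y)=\kappa_j(h-|y-y_j|)^+$, where $0<\kappa_j\le\kappa$. We require their supports to have disjoint interiors and to lie in $\{y\in\mathbb R^d_+:t/2\le\|y\|_1\le2t\}$. For $\omega\in\{0,1\}^M$, define
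$$L_\omega=t^{\gamma-1}\Big(\lambda_0+\sum_j\omega_jb_j\Big).$$
The bumps change $L$ and $r\partial_rL$ by $O(\kappa t^\gamma)$, and the gradient by $O(\kappa t^{\gamma-1})$. For small $\kappa=\kappa(d,\gamma)$, every $L_\omega$ therefore satisfies Assumption 3 with $K\ge K_0(d,\gamma)$. Assumptions 1 and 2 hold as well, since $L_\omega$ has positive radial derivative and equals $\|y\|_1^\gamma$ outside a compact set.

The CVaR of $t^{1-\gamma}L_\omega(Y)$ is at most $C_5t$, whatever the bumps. Relative error $\varepsilon$ thus implies additive error at most $\Delta=C_5\varepsilon t$. Note that $\Delta^2D=C_5^2S$.

**Lemma 4.** *Suppose the CVaR of $t^{1-\gamma}L_\omega(Y)$ depends only on $l=\sum_j\omega_j$, and denote it by $\chi_l$. Suppose a procedure with $n\le M/200$ calls estimates it within $\Delta$, with probability at least $2/3$, for every $\omega$. Then $\chi_{i^2}-\chi_0\le2\Delta i$ for every integer $i\ge1$ with $i^2\le M/2$.*

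*Proof.* Otherwise $\chi_{l'}-\chi_l>2\Delta$ for some $l=(j-1)^2$ and $l'=j^2$ with $1\le j\le i$. The procedure then distinguishes a uniformly random $\omega$ with $l$ ones from one with $l'$ ones. Its probabilities of answering "$l$" under the two laws differ by at least $1/3$.

A call reveals at most one bit of $\omega$, so we may assume that exactly $n$ distinct bits are read. By symmetry, the bits read form a sample without replacement, independent of the procedure's random seed. Stop this sequence when its number of ones exceeds $l/2$. Under the first law this has probability at most $2n/M$, by Markov's inequality, and it never occurs if $l=0$.

Before stopping, suppose $s$ draws have produced $f\le l/2$ ones. Under the two laws, the next bit equals one with probabilities $\pi=(l-f)/(M-s)$ and $\pi'=(l'-f)/(M-s)\le2/3$. The Kullback–Leibler divergence of this step is at most
$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac{3(2j)^2}{(3M/4)(j^2/2)}=\frac{32}{M}.$$
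By the chain rule and Pinsker's inequality, the stopped sequences are within $4\sqrt{n/M}$ in total variation. The difference between the two answer probabilities is therefore at most $2n/M+4\sqrt{n/M}<1/3$, a contradiction. ∎

**Wide bumps.** Let $h=C_6(\varepsilon t+\log(2+S))$, where the large constant $C_6$ is chosen below. Once $C_6$ is fixed, $h/t$ can be made as small as needed through $\varepsilon_0$ and $\beta_0$. Choose $M\asymp D/h^{d-1}$ centres, with $M\ge8$, on the hyperplane $\|y\|_1=\tau$. Take them $2h$-separated, with all coordinates at least $\tau/(2d)$, and let $\kappa_j=\kappa$.

Translation along the hyperplane preserves both $\lambda_0$ and the density. Each active bump therefore adds the same amount
$$\varphi(u)=E\big[(\lambda_0(Y)+b_1(Y)-u)^+-(\lambda_0(Y)-u)^+\big]$$
to the expected excess over $u$. The function $\varphi$ is nonnegative and nonincreasing. The minimizer in (1) is at most $\chi_l$, so $\chi_l\ge\chi_0+l\varphi(\chi_l)/\beta$. Consequently, for every $s>0$,
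$$\chi_l-\chi_0\ge\min\{s,\ l\varphi(\chi_0+s)/\beta\}.$$

Take $s=\kappa h/8$, and consider the unit cube centred at $y_1-c_1h(1,\dots,1)$ for a small constant $c_1$. For large $h$, on this cube
$$\lambda_0\le\nu_0,\qquad\lambda_0+b_1\ge\nu_0+\kappa h/2\ge\chi_0+s+1.$$
The density there is at least $e^{-\tau+dc_1h-d/2}\ge e^{c_1h}\beta/D$. Hence
$$\chi_l-\chi_0\ge\min\{\kappa h/8,\ le^{c_1h}/D\}.\tag{20}$$

Let $i=\lceil3\Delta De^{-c_1h}\rceil$, so that $i^2e^{c_1h}/D>2\Delta i$. For $C_6$ large enough, $S\le e^{c_1h}$ and
$$\Delta i\le C_5\varepsilon t+3C_5^2<\kappa h/16,\qquad i^2\le2+18C_5^2De^{-c_1h}\le M/2.$$
By (20), $\chi_{i^2}-\chi_0>2\Delta i$. Lemma 4 forces $n>M/200$, which gives the first term of (11).

**Narrow bumps.** Let $h=C_7S^{1/(d+2)}$, and suppose first that $h\le1/(8d)$. Place $M\asymp D/h^d$ bumps inside the slab $\tau<\|y\|_1<\tau+1$. The density varies by a factor at most $e$ there. We can therefore choose $\kappa_j\in[\kappa/e,\kappa]$ so that all the means $Eb_j(Y)$ are equal. Their common value has order $h^{d+1}\beta/D$.

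These bumps only raise losses that already exceed VaR, so VaR is unchanged and $\chi_l-\chi_0=lEb_1(Y)/\beta$. With $i=\lfloor\sqrt{M/2}\rfloor$,
$$\frac{\chi_{i^2}-\chi_0}{i}\ge c\,h^{1+d/2}D^{-1/2}=c\,C_7^{1+d/2}\,\varepsilon t>2\Delta$$
if $C_7$ is large. Lemma 4 gives $n>M/200\ge cDS^{-d/(d+2)}$, which is the second term of (11).

If instead $h>1/(8d)$, then $S\ge c$. Since $(\varepsilon t)^{d+1}\le S$, we have $\varepsilon t+\log(2+S)\le CS^{1/(d+1)}$. As $(d-1)/(d+1)\le d/(d+2)$, the second term of (11) is then at most a constant times the first, and the wide bumps suffice. This completes the proof of Theorem 2. ∎
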